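# Union of Transforms Blind Compressed Sensing Without an Energy Constraint: Bounded Iterates and Sharp Generic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing estimates an image together with a sparse model for its patches. For the union of transforms model, Ravishankar and Bresler proved that the accumulation points of block coordinate descent are partial minimizers. Their objective is not coercive, so their theorem confines the image to a ball, and it gives no rate. We strengthen the theorem for generic sensing without modifying the update steps. First, for almost every sensing matrix the ball is unnecessary: the iterates are bounded by a constant times the size of the data and the initial image. Second, for almost all data, and with more measurements than model parameters, the distances from the iterates to the limit image are summable. Their averages therefore decay faster than $1/t$, and for general overlapping patches the exponent one is optimal. For disjoint patches, convergence is linear. The guarantees hold from every initialization and for any number of transforms. A Fourier example shows that the iterates can diverge for exceptional sensing matrices.

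## I. Introduction

Sparse models that adapt to an image can improve its reconstruction from few measurements, but they lead to nonconvex problems. This work studies the iterates of one widely used method for such a problem. We first recall the method and then describe our results.

### A. Blind Compressed Sensing

In blind compressed sensing (BCS), both the image and its sparse model are unknown [4]. The sparsifying transform model is attractive here because sparse coding reduces to thresholding [2]. Ravishankar and Bresler [1] combined BCS with a union of transforms [3]. Their Algorithm A2 alternately updates several unitary transforms, the clusters and codes of the patches, and the image.

The main theorem of [1] describes the accumulation points of this algorithm. It assumes an energy constraint $\|x\|\le C$, which was introduced to prevent unbounded iterates. It also shows that successive images become close, but does not bound their distance to a limit.

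### B. Contributions

1. **No energy constraint.** For almost every sensing matrix, every unconstrained run satisfies $\|x^t\|\le\kappa(\|x^0\|+\|y\|)$. All conclusions of [1] then hold with $C=\infty$, at every undersampling factor.
2. **A sharp rate for overlapping patches.** For almost all data, under a condition that follows from a parameter count, the image error is at most a constant times the square root of the current decrease in the objective. The errors are summable, and only finitely many such limit images exist. For general patch systems the exponent cannot be improved.
3. **A linear rate for disjoint patches.** The same holds for overlapping patches when changes in their residuals do not cancel.

We assume no generative model, restricted isometry property, or uniqueness of the transform update. Supports and clusters may change infinitely often.

### C. Relation to Recent Works

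To our knowledge, [1, Theorem 2] is still the best published guarantee for this algorithm. For learning one transform from fully observed data, Bao, Ji and Shen [5] obtained convergence of the whole sequence after adding proximal terms. Ravishankar, Ma and Needell [6] and Liang *et al.* [7] proved linear convergence for planted models from a nearby initialization.

Łojasiewicz-type analyses [8]–[10] give rates that depend on an exponent of the instance. They assume bounded iterates or an accumulation point. Our Lemma 2 is a routine adaptation of that method. Josz and Li [11] proved boundedness of gradient trajectories for several non-coercive problems. For matrix sensing they require the sensing operator to be bounded below on the model, whereas we allow its null space to meet the model. Generic linear perturbations of *all* variables make semialgebraic problems nondegenerate [13]. Here the transforms are not perturbed, and Proposition 2 shows that degeneracy can persist.

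Several ideas in the proofs are borrowed. Lemma 4 is a real form of Teissier's idealistic Bertini theorem [14]. Lemma 5 combines generic transversality with the reasoning behind Thom stratifications (see [15]). A desingularizing function that spans several critical values appears in [12]. The divergence in Proposition 1 has the same source as the ill-posedness of low-rank tensor approximation [19].

### D. Organization

Sections II and III present the problem and the algorithm. Section IV states the guarantees, Section V gives examples that delimit them, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Union of Transforms BCS

Let $A\in\mathbb C^{m\times p}$, $y\in\mathbb C^m$ and $\nu,\eta>0$. Each matrix $P_j\in\{0,1\}^{n\times p}$, $1\le j\le N$, extracts an ordered list of $n$ distinct pixels, and every pixel lies in some patch. Thus $G=\sum_jP_j^TP_j$ satisfies $I\preceq G\preceq NI$. Disjoint patches give $G=I$, and the periodic patches of [1] give $G=\beta I$.

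Problem (P2) of [1] is to minimize
$$h(W,B,\Gamma,x)=\nu\|Ax-y\|^2+\sum_{j=1}^N\|W_{\Gamma_j}P_jx-b_j\|^2+\eta^2\|B\|_0 .$$
The variables are unitary matrices $W=(W_1,\dots,W_K)$, codes $B=[b_1,\dots,b_N]$, labels $\Gamma_j\in\{1,\dots,K\}$, and an image with $\|x\|\le C$. We allow $C\in(0,\infty]$. The case $K=1$ is the single transform problem.

### B. Sensing Matrices

We write
$$A=A_0\,\mathrm{diag}(s),$$
where $A_0$ is fixed and $s\in\mathbb C^p$ has no zero entry. In magnetic resonance imaging, $s$ is a coil sensitivity map. "Almost every" refers to Lebesgue measure.

The matrix $A_0$ has *full spark* if any $\min(m,p)$ of its columns are independent. Examples are almost every matrix, and any set of rows of a DFT matrix of prime length [20]. Fourier sampling at almost every set of non-Cartesian locations is another, since each minor is a nonzero trigonometric polynomial in the locations.

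## III. Algorithm and Properties

### A. Algorithm

A *run* starts from any feasible point. Iteration $t\ge1$ performs three exact minimizations of $h$:

1. **Transform update:** minimize over $W$ to obtain $W^t$.
2. **Sparse coding and clustering:** minimize over $(B,\Gamma)$ to obtain $(B^t,\Gamma^t)$.
3. **Image update:** minimize over $x$ to obtain $x^t$.

In the second step, $b_j^t$ is a hard thresholding of $W^t_{\Gamma^t_j}P_jx^{t-1}$ at level $\eta$. Ties may be broken arbitrarily. Algorithm A2 of [1] uses a particular rule.

### B. Known Guarantee

Let $h^t$ be the objective after iteration $t$. It decreases to a limit $h^*$.

**Theorem 0** ([1, Theorem 2]). *For $C<\infty$, the iterates of Algorithm A2 are bounded and $\|x^t-x^{t-1}\|\to0$. Every accumulation point has objective $h^*$ and minimizes $h$ globally in each of the blocks $W$, $(B,\Gamma)$ and $x$. No feasible joint change of $x$ and $B$ with $\|\Delta B\|_\infty<\eta/2$ lowers its objective.*

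## IV. Convergence Properties

### A. Notations

Norms are Euclidean or Frobenius, $\langle a,b\rangle=\mathrm{Re}\,a^Hb$, and $\odot$ is the entrywise product. Put
$$d_t=h^{t-1}-h^t,\qquad \delta_t=\sqrt{h^{t-1}-h^{t+1}} .$$

A *pattern* $\sigma$ consists of labels $\Gamma$ and diagonal $0/1$ matrices $D_1,\dots,D_N$. Its size is $|\sigma|=\sum_j\mathrm{tr}D_j$. The labels $\Gamma^t$ and the support of $B^t$ define the pattern $\sigma_t$. For a given pattern, set
$$e_j(W,x)=W_{\Gamma_j}^H(I-D_j)W_{\Gamma_j}P_jx,\qquad E=\sum_jP_j^Te_j,$$
$$\phi_\sigma=\sum_j\|e_j\|^2,\qquad f_\sigma=\nu\|Ax-y\|^2+\phi_\sigma .$$
Then $\nabla_x\phi_\sigma=2E$ and $\phi_\sigma=\langle E,x\rangle$.

We call an image $x$ *anchored* if the columns of $A$ indexed by the zero entries of $A^H(Ax-y)$ are independent. This holds, for example, if that vector has no zero entry or if $A$ is injective.

### B. Main Results

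The patches and $K$ are fixed throughout.

**Theorem 1.** *Let $A_0$ have full spark. For almost every $s$ and every $\nu>0$ there is a finite $\kappa$ with the following property. For all $y$ and $\eta$, every run with $C=\infty$ satisfies*
$$\sup_t\|x^t\|\le\kappa\,(\|x^0\|+\|y\|). \tag{1}$$

**Corollary 1.** *For such $s$, all conclusions of Theorem 0 hold with $C=\infty$. A finite $C$ larger than the right side of (1) has no effect on the iterates.*

**Corollary 2.** *For such $s$ and $C=\infty$, the objective attains its infimum $h_{\min}$. There is a $\gamma>0$ such that, if $h^t<h_{\min}+\gamma$ for some $t$, then all accumulation points of Algorithm A2 are global minimizers.*

The constant $\kappa$ does not depend on the data, the threshold or the initialization. Monotonicity alone cannot give (1), because sublevel sets of $h$ may be unbounded.

**Theorem 2.** *Fix any $A_0$, $\nu$ and $C\in(0,\infty]$. For almost every $(s,y)$, the following hold for every $\eta$ and every bounded run.*

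*(i) The images converge to a limit $x^\infty$. If it is anchored, there are $c,\alpha>0$ such that*
$$\|x^t-x^\infty\|\le c\,\delta_t\ \text{ for all large }t,\qquad \sum_t t^\alpha\|x^t-x^\infty\|<\infty. \tag{2}$$

*(ii) Over all $\eta$ and all runs, only finitely many anchored limits occur.*

*(iii) If $A_0$ has full spark, the limit is anchored whenever $Ax^\infty\ne y$. The latter holds if $G=\beta I$ and*
$$\liminf_{t\to\infty}\frac{\|B^t\|_0}{nN}<\frac{m-Kn^2/2}{p}. \tag{3}$$

All runs are bounded if $C<\infty$, or by Theorem 1 if $A_0$ has full spark. Condition (3) says that the sparsity fraction is below the sampling fraction, after allowing for the parameters of the transforms. By (2), the mean error over iterations $T,\dots,2T$ is $o(1/T)$, whatever the Łojasiewicz exponent. For a prescribed $A$ and almost every $y$, the same proof gives (2) for $Ax^t$ in place of $x^t$.

We say that a bounded run has *no cancellation* if, for each accumulation point $(W^\infty,\sigma)$ of $(W^t,\sigma_t)$, there is a $c$ such that
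$$\sum_j\|e_j(W,x^\infty)-e_j(W^\infty,x^\infty)\|^2\le c\,\|E(W,x^\infty)-E(W^\infty,x^\infty)\|^2 \tag{4}$$
for all unitary $W$ near $W^\infty$. For disjoint patches, (4) always holds with $c=1$.

**Theorem 3.** *In the setting of Theorem 2, suppose that the limit is anchored and the run has no cancellation. Then $h^t-h^*$ and $\|x^t-x^\infty\|$ are $O(q^t)$ for some $q<1$. If the patches are disjoint and $A_0$ has full spark, this conclusion holds for every run.*

**Corollary 3.** *Theorem 1 holds for almost every $A\in\mathbb C^{m\times p}$. Theorems 2 and 3, including their full spark statements, hold for almost every $(A,y)$.*

In particular, the results hold with probability one for Gaussian sensing with Gaussian noise of any positive variance.

## V. Examples

### A. Divergence for an Exceptional Sensing Matrix

**Proposition 1.** *Let $p\ge5$, $n=2$, $K=1$ and $P_jx=(x_j,x_{j+1})$, with wrap-around. Let $A$ be the DFT matrix without its constant row, and let $y=A(1,2,\dots,p)^T$. For all small $\eta$ there are initial points with $h^0<(p+2)\eta^2$. Every run from such a point with $C=\infty$ satisfies $\|x^t\|\to\infty$.*

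This $A$ has full spark. Hence "almost every $s$" in Theorem 1 cannot be replaced by "every $s$."

### B. Slow Convergence for Generic Data

**Proposition 2.** *For every $\alpha>0$ there is a system of overlapping patches with the following property. Let $K=1$, $A_0=I$ and $C=\infty$. For almost every $(s,y)$ and all small $\eta$, some run converges to an anchored limit and satisfies $\sum_tt^\alpha\|x^t-x^\infty\|=\infty$.*

Thus no single $\alpha>0$ works in (2) for all patch systems, and the cancellation hypothesis in Theorem 3 cannot be dropped.

## VI. Conclusions

For generic sensing, union of transforms BCS needs no energy constraint. Its image errors at anchored limits are summable, and they decay geometrically for disjoint patches. Our constants are not explicit, and the limits need not be global minimizers. Two questions remain open. One is whether Theorem 1 extends to two-dimensional Cartesian sampling, which often lacks full spark. The other is whether the generic rate is always linear for overlapping *rectangular* patches, since the patches in Proposition 2 are not rectangular.

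## Appendix A: Preliminaries

Let $M^{\rm f}=U(n)^K\times\mathbb C^p$ and, for $C<\infty$, let $M^{\rm s}=U(n)^K\times\{\|x\|=C\}$. Below, $M$ is one of these real algebraic manifolds and $\nabla$ is the gradient along it. The symbol $\nabla_x$ always denotes the Euclidean gradient in $x$. We use three published facts.

**(F1)** [16] Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Such a set has finitely many components, and is null unless it has interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A polynomial has finitely many critical values on $M$.

**(F2)** (Łojasiewicz inequality; see [17].) For a polynomial $F$ and a compact $S\subset M$, there are $c,\varepsilon>0$ and $\theta\in(1/2,1)$ such that $|F|^\theta\le c\|\nabla F\|$ on $S\cap\{|F|\le\varepsilon\}$. Finitely many polynomials admit common constants.

**(F3)** (Puiseux theorem with parameters [18].) Let $\xi(\pi,\tau)$ be semialgebraic on $V_0\times(0,1)$, where $V_0$ has interior. Suppose it has a finite limit as $\tau\downarrow0$ for each $\pi$. Then there are a ball $V\subset V_0$, an integer $k\ge1$ and an $\varepsilon>0$ such that $\xi(\pi,\tau^k)$, $0<\tau<\varepsilon$, extends analytically to $V\times(-\varepsilon,\varepsilon)$.

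Let $\mu_t\ge0$ be the multiplier of $\|x\|^2\le C^2$ in the image update, with $\mu_t=0$ if $C=\infty$.

**Lemma 1.** *For $t\ge1$, with $f=f_{\sigma_t}$ evaluated at $(W^t,x^t)$,*
$$\|x^t-x^{t-1}\|^2\le d_t,\qquad 0\le h^t-\eta^2|\sigma_t|-f\le d_t, \tag{5}$$
$$\|\nabla_xf+2\mu_tx^t\|\le2\sqrt N\delta_t,\qquad \|\nabla_Wf\|\le4\big(\sqrt N\|x^t\|+\sqrt{d_t}\big)\delta_t. \tag{6}$$

*Proof.* The image update minimizes a convex quadratic over a convex set. It therefore lowers $h$ by at least $\sum_j\|P_j(x^t-x^{t-1})\|^2\ge\|x^t-x^{t-1}\|^2$.

Let $Z$ and $\hat B$ have columns $z_j=W^t_{\Gamma_j}P_jx^t$ and $\hat b_j=D_jz_j$. Since $b_j^t=D_jW^t_{\Gamma_j}P_jx^{t-1}$, we have $\|\hat B-B^t\|^2\le d_t$. Also $h^t=\eta^2|\sigma_t|+f+\|\hat B-B^t\|^2$, which proves (5). Optimality of $x^t$ gives
$$\nabla_xf+2\mu_tx^t=2\sum_jP_j^T(W^t_{\Gamma_j})^H(b_j^t-\hat b_j),$$
and the first bound in (6) follows.

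Take skew-Hermitian $\Omega_k$ with $\sum_k\|\Omega_k\|^2=1$, and put $q(a)=\sum_j\|\exp(a\Omega_{\Gamma_j})z_j-b_j^t\|^2$. Then $|q''|\le2\|Z\|\|B^t\|$. The next transform update shows that $q(0)-\inf q\le d_{t+1}$. Hence $q'(0)^2\le4\|Z\|\|B^t\|d_{t+1}$.

The derivative of $f$ in the same direction is $-2\sum_j\langle\Omega_{\Gamma_j}z_j,\hat b_j\rangle$, which differs from $q'(0)$ by at most $2\|Z\|\sqrt{d_t}$. Finally, use $\|Z\|\le\sqrt N\|x^t\|$ and $\|B^t\|\le\|Z\|+\sqrt{d_t}$. ∎

Put $M_t=M^{\rm f}$ if $\mu_t=0$, and $M_t=M^{\rm s}$ otherwise. For a bounded run, (6) gives
$$\|\nabla f_{\sigma_t}(W^t,x^t)\|=O(\delta_t)\quad\text{along }M_t. \tag{7}$$

**Lemma 2.** *For a bounded run, $\sum_tt^\alpha\delta_t<\infty$ for some $\alpha>0$, and $x^t$ converges.*

*Proof.* Let $\epsilon_t=h^t-h^*$ and $F_t=f_{\sigma_t}(W^t,x^t)+\eta^2|\sigma_t|-h^*$. By (5), $F_t\to0$. There are finitely many pairs $(\sigma_t,M_t)$, so (F2), (7) and (5) give
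$$|F_t|^\theta=O(\delta_t),\qquad \epsilon_{t-1}\le|F_t|+2\delta_t^2. \tag{8}$$
Thus $\epsilon_{t-1}^{2\theta}\le c(\epsilon_{t-1}-\epsilon_{t+1})$ for large $t$. Unless $\epsilon_t$ eventually vanishes, convexity yields $\epsilon_{t+1}^{1-2\theta}-\epsilon_{t-1}^{1-2\theta}\ge(2\theta-1)/c$. In either case $\epsilon_t=O(t^{-\gamma})$ with $\gamma=1/(2\theta-1)>1$.

By Cauchy–Schwarz, $\sum_{T\le t<2T}\delta_t\le\sqrt{2T\epsilon_{T-1}}$. Summing over dyadic $T$ proves the first claim for $\alpha<(\gamma-1)/2$. The second follows from (5). ∎

## Appendix B: Two Generic Inequalities

Let $F(\xi,\pi)$ be a real polynomial in $\xi\in M$ and a real parameter vector $\pi$. Write $\nabla_\pi F$ for its partial gradient in $\pi$.

**Lemma 3.** *Let $\xi:V\times(-\varepsilon,\varepsilon)\to M$ be analytic, and put*
$$g=\nabla F(\xi(\pi,\tau),\pi),\qquad a=\nabla_\pi F(\xi(\pi,\tau),\pi)-\nabla_\pi F(\xi(\pi,0),\pi).$$
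*If $\tau^\ell$ divides $g$ with $\ell\ge1$, then $\tau^{\ell+1}$ divides $a_i+\langle g,\partial_{\pi_i}\xi(\pi,0)\rangle$ for each $i$.*

*Proof.* Let $D=F(\xi(\pi,\tau),\pi)-F(\xi(\pi,0),\pi)$. Since $\partial_\tau D=\langle g,\partial_\tau\xi\rangle$, the power $\tau^{\ell+1}$ divides $D$. It therefore divides
$$\partial_{\pi_i}D=a_i+\langle g,\partial_{\pi_i}\xi(\pi,\tau)\rangle,$$
where we used $g(\pi,0)=0$. Replacing $\partial_{\pi_i}\xi(\pi,\tau)$ by $\partial_{\pi_i}\xi(\pi,0)$ changes this by a multiple of $\tau^{\ell+1}$. ∎

**Lemma 4.** *For almost every $\pi$, each critical point $\xi_0$ of $F(\cdot,\pi)$ has a neighborhood in $M$ on which, for some $c$,*
$$\|\nabla_\pi F(\xi,\pi)-\nabla_\pi F(\xi_0,\pi)\|\le c\|\nabla F(\xi,\pi)\|.$$
*Moreover, $\nabla_\pi F(\cdot,\pi)$ takes finitely many values on the critical set.*

*Proof.* The set of $\pi$ for which the inequality fails is semialgebraic. Suppose it has interior. By (F1), select a critical point $\xi_0(\pi)$ and points $\xi(\pi,\tau)$ within distance $\tau$ of it such that $\|g\|<\tau\|a\|$. By (F3), we may assume that $\xi$ is analytic, since substituting $\tau^k$ preserves this inequality.

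The function $a$ vanishes at $\tau=0$, but not identically. Let $\tau^\ell$ be the highest power dividing it. Then $\tau^{\ell+1}$ divides $g$, so by Lemma 3 it divides $a$. This is a contradiction.

The inequality makes $\nabla_\pi F$ locally constant on the critical set, which has finitely many components. ∎

**Lemma 5.** *Let $A_0$ have full spark. For almost every $s$ there are $c,\varepsilon>0$ such that, with gradients along $M^{\rm f}$,*
$$\|\lambda\|\le c\,\|\nabla\phi_\sigma(W,x)+(0,A^H\lambda)\|$$
*for all $\sigma$, all $\lambda\in\mathbb C^m$, and all $(W,x)$ with $\|x\|=1$ and $\|Ax\|^2+\phi_\sigma(W,x)\le\varepsilon$.*

*Proof.* Fix $\sigma$. By compactness, it suffices to prove the inequality near each $\xi_0=(W_0,x_0)$ with $\|x_0\|=1$, $Ax_0=0$ and $\phi_\sigma(\xi_0)=0$. There is no such point if $m\ge p$, so let $m<p$.

Suppose the semialgebraic set of exceptional $s$ has interior. Select $\xi_0(s)$, points $\xi(s,\tau)$ within distance $\tau$ of it, and vectors $\lambda(s,\tau)$ with
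$$\|\nabla\phi_\sigma(\xi)+(0,A^H\lambda)\|<\tau\|\lambda\|.$$
Since $\xi_0$ minimizes $\phi_\sigma$ and $A^H$ is injective, $\lambda\to0$ as $\tau\downarrow0$. By (F3), we may take $\xi$ and $\lambda$ analytic. Write $\lambda=\tau^\ell\lambda_0(s)+O(\tau^{\ell+1})$, with $\ell\ge1$ and $\lambda_0\not\equiv0$. Then
$$\nabla\phi_\sigma(\xi)=-\tau^\ell(0,A^H\lambda_0)+O(\tau^{\ell+1}).$$

Apply Lemma 3 to $F=\phi_\sigma$, which does not depend on $s$. It gives $\langle\lambda_0,A\dot x_0\rangle=0$, where $\dot x_0$ is the derivative of $x_0(s)$ in any direction $\dot s\in\mathbb C^p$. Differentiating $A_0(s\odot x_0)=0$ gives $A\dot x_0=-A_0(\dot s\odot x_0)$. Hence $A_0^H\lambda_0$ vanishes on the support of $x_0$.

By full spark, this support has more than $m$ elements, and the corresponding columns span $\mathbb C^m$. So $\lambda_0\equiv0$, a contradiction. ∎

## Appendix C: Proof of Theorem 1 and Corollaries 1 and 2

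Take $s$ as in Lemma 5. Take $\theta$ from (F2) for the functions $\phi_\sigma$ on the compact set $\{\|x\|=1\}\subset M^{\rm f}$. Constants in this appendix depend only on $A$, $\nu$, $K$ and the patches.

Let $R=\|x^0\|+\|y\|$. Comparison with $B=0$ shows that the objective is $O(R^2)$ after the first sparse coding step. Hence $h^1\lesssim R^2$ and $\|x^1\|\lesssim R$, and $\delta_t\lesssim R$ for $t\ge2$. If $R=0$, all images vanish, so let $R>0$.

**Step 1: an inequality for large iterates.** Choose a large $c_1$, so that in particular $\|x^1\|<c_1R$. Consider $t\ge2$ with $\rho=\|x^t\|\ge c_1R$, and put
$$\hat\xi=(W^t,x^t/\rho),\qquad \lambda=2\nu(Ax^t-y)/\rho,\qquad f=f_{\sigma_t}(W^t,x^t).$$
Since $f\le h^1\lesssim R^2$, both Lemma 5 and (F2) apply at $\hat\xi$ when $c_1$ is large. The function $\phi=\phi_{\sigma_t}$ is homogeneous of degree two in $x$. Hence (6) gives
$$\|\nabla\phi(\hat\xi)+(0,A^H\lambda)\|=\|(\rho^{-2}\nabla_Wf,\ \rho^{-1}\nabla_xf)\|\lesssim\delta_t/\rho.$$
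Lemma 5 yields $\|\lambda\|\lesssim\delta_t/\rho$, and therefore $\phi(\hat\xi)^\theta\lesssim\|\nabla\phi(\hat\xi)\|\lesssim\delta_t/\rho$.

Let $u=h^{t-1}-\eta^2|\sigma_t|$. By (5), $d_t\le u\le f+2d_t$. Also $f/\rho^2=\|\lambda\|^2/(4\nu)+\phi(\hat\xi)$. Since $\delta_t/\rho\lesssim1$ and $2\theta>1$, we obtain
$$u^\theta\lesssim\rho^{2\theta-1}\delta_t. \tag{9}$$

**Step 2: one potential for all patterns.** Define the nondecreasing function
$$\Psi(v)=\sum_{l=0}^{nN}(v-\eta^2l)_+^{1-\theta},$$
and put $\Delta_t=\Psi(h^{t-1})-\Psi(h^{t+1})$. We claim that, for $t$ as in Step 1,
$$\sqrt{d_t}\lesssim\rho^{2\theta-1}\Delta_t. \tag{10}$$
Assume $d_t>0$, and keep only the term $l=|\sigma_t|$ of $\Delta_t$. If $h^{t+1}\ge\eta^2l$, then concavity and (9) give
$$\Delta_t\ge(1-\theta)u^{-\theta}\delta_t^2\gtrsim\rho^{1-2\theta}\delta_t.$$
Otherwise $\Delta_t\ge u^{1-\theta}\ge d_t^{1-\theta}\gtrsim\rho^{1-2\theta}\sqrt{d_t}$, because $\sqrt{d_t}\lesssim\rho$. This proves (10).

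**Step 3: summation.** Telescoping gives $\sum_{t\ge2}\Delta_t\le2\Psi(h^1)\lesssim R^{2-2\theta}$. Let $\rho_T=\max_{1\le t\le T}\|x^t\|$. If $\rho_T\ge c_1R$, sum the steps that lead to the maximizing iterate from the last earlier iterate of norm below $c_1R$. By (5) and (10),
$$\rho_T/R\le c_1+c_2(\rho_T/R)^{2\theta-1}.$$
Since $2\theta-1<1$, this bounds $\rho_T/R$ independently of $T$. ∎

*Proof of Corollary 1.* For $C$ above the bound (1), every unconstrained image update is feasible. By induction, the constrained and unconstrained runs coincide. Apply Theorem 0 and let $C\to\infty$. ∎

*Proof of Corollary 2.* By (5) and (7), each limit value $h^*$ equals $\eta^2|\sigma|$ plus a critical value of $f_\sigma$, for some $\sigma$. These values form a finite set, and each $h^*$ is attained by Corollary 1. Any feasible point can start a run, so the least $h^*$ is the infimum. Let $\gamma$ be the gap to the next limit value, or $1$ if there is none. ∎

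## Appendix D: Proofs of Theorems 2 and 3 and Corollary 3

Call a subsequence *regular* if $\sigma_t$ and $M_t$ are constant along it and $W^t$ converges to some $W^\infty$. By Lemma 2 and (7), $(W^\infty,x^\infty)$ is then a critical point of $f_\sigma$ on $M$. Every subsequence contains a regular one. A bound $O(\delta_t)$ or $O(\delta_t^2)$ therefore holds for all large $t$ once it holds along every regular subsequence. Write $r^t=Ax^t-y$.

*Proof of Theorem 2.* Apply Lemma 4 to each $f_\sigma$ on each manifold, with $\pi=(s,y)$. With $r=Ax-y$, we have
$$\nabla_yf_\sigma=-2\nu r,\qquad \nabla_sf_\sigma=2\nu\,\bar x\odot A_0^Hr.$$
By (7), both quantities are within $O(\delta_t)$ of their limits. It follows that
$$\|A(x^t-x^\infty)\|+\big\|\overline{(x^t-x^\infty)}\odot A_0^Hr^\infty\big\|=O(\delta_t). \tag{11}$$
The vectors $A_0^Hr^\infty$ and $A^Hr^\infty$ have the same zero entries. If $x^\infty$ is anchored, the left side of (11) is thus a norm of $x^t-x^\infty$. With Lemma 2, this proves (i).

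By Lemma 4, the pair $(r,\bar x\odot A_0^Hr)$ takes finitely many values on the critical sets, and these sets do not depend on $\eta$. The pair determines an anchored $x$. This proves (ii).

For (iii), if $m\ge p$ then $A$ is injective. If $m<p$ and $r^\infty\ne0$, full spark allows at most $m-1$ zero entries in $A^Hr^\infty$, and the corresponding columns are independent.

It remains to exclude $r^\infty=0$ under (3). Taking the inner product of the first vector in (6) with $x^t$ gives
$$\phi_{\sigma_t}(W^t,x^t)+\mu_t\|x^t\|^2+\nu\langle r^t,Ax^t\rangle=O(\delta_t). \tag{12}$$
Suppose $r^\infty=0$. Since $nN=\beta p$, (3) and (12) give $\phi_\sigma(W^\infty,x^\infty)=0$ for a pattern with $Kn^2+2|\sigma|/\beta<2m$.

For fixed $W$, we have $\phi_\sigma=x^H(\beta I-T)x$, where $T\succeq0$ has trace $|\sigma|$. The zeros of $\phi_\sigma$ thus form a subspace of complex dimension at most $|\sigma|/\beta$. The union of these subspaces over $W$ is semialgebraic, of real dimension less than $2m$. For each $s$, almost no $y$ lies in its image under $A$. ∎

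*Proof of Theorem 3.* Work along a regular subsequence and drop the index $\sigma$. It suffices to show that
$$F_t=f(W^t,x^t)-f(W^\infty,x^\infty)=O(\delta_t^2). \tag{13}$$
Indeed, (8) then gives $\epsilon_{t-1}\le c(\epsilon_{t-1}-\epsilon_{t+1})$. So $\epsilon_t$ decays geometrically, and by (5) so does $\|x^t-x^\infty\|$.

Suppose first that the limit is anchored, so that $x^t-x^\infty=O(\delta_t)$. By (8), $\phi(W^t,x^t)$ is also within $O(\delta_t)$ of its limit. Hence $\mu_t=\mu_\infty+O(\delta_t)$ for some $\mu_\infty$, trivially on $M^{\rm f}$ and by (12) on $M^{\rm s}$. Now (6) gives $E(W^t,x^\infty)-E(W^\infty,x^\infty)=O(\delta_t)$, and (4) yields
$$e_j(W^t,x^\infty)-e_j(W^\infty,x^\infty)=O(\delta_t)\quad\text{for all }j. \tag{14}$$

Next, $f(W^t,x^\infty)-f(W^t,x^t)=O(\delta_t^2)$. This follows from Taylor expansion and (6), because on the sphere $\langle x^t,x^\infty-x^t\rangle=-\frac12\|x^\infty-x^t\|^2$.

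It remains to compare $\phi(W^t,x^\infty)$ with $\phi(W^\infty,x^\infty)$. Fix a cluster $k$, and let $j$ range over its patches. Let $z_j=P_jx^\infty$, and let $w_i$ be the columns of $W_k^H$. Define
$$S_i=\sum_{j:(D_j)_{ii}=0}z_jz_j^H,\qquad \Lambda(W)=\sum_iS_iw_iw_i^H=\sum_jz_j\,e_j(W,x^\infty)^H .$$
The cluster contributes $\sum_iw_i^HS_iw_i=\mathrm{tr}\,\Lambda(W)$ to $\phi$. The derivative of this contribution under $w_i\mapsto\exp(a\Omega)w_i$ is $2\,\mathrm{Re}\,\mathrm{tr}(\Omega^H\Lambda)$. At $W^\infty$ it vanishes for all skew-Hermitian $\Omega$, so $\Lambda^\infty=\Lambda(W^\infty)$ is Hermitian.

The fixed Hermitian matrices $H_i=S_i-\Lambda^\infty$ satisfy
$$\mathrm{tr}\,\Lambda(W)-\mathrm{tr}\,\Lambda^\infty=\sum_iw_i^HH_iw_i,\qquad H_iw_i=(\Lambda(W)-\Lambda^\infty)w_i.$$
Any Hermitian $H$ with pseudoinverse $H^\dagger$ obeys $|w^HHw|\le\|H^\dagger\|\|Hw\|^2$. By (14), $\Lambda(W^t)-\Lambda^\infty=O(\delta_t)$. This proves (13).

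For disjoint patches and full spark, the only remaining case is $r^\infty=0$. Then (11) gives $r^t=O(\delta_t)$, and (6) gives $E+\mu_tx^t=O(\delta_t)$. Since $\langle E,x^t\rangle\ge0$ and the patches are disjoint,
$$\phi=\|E\|^2\le\|E+\mu_tx^t\|^2.$$
Thus $f(W^t,x^t)=O(\delta_t^2)$, and (13) holds again. ∎

*Proof of Corollary 3.* The exceptional sets above are jointly semialgebraic in $A_0$ and the other parameters, and almost every $A_0$ has full spark. By Fubini's theorem, some $s$ without zero entries is admissible for almost every $A_0$ in Theorem 1, and for almost every $(A_0,y)$ in Theorems 2 and 3. The map $A_0\mapsto A_0\,\mathrm{diag}(s)$ is a linear isomorphism. ∎

## Appendix E: Proofs of the Propositions

*Proof of Proposition 1.* If $f_\sigma(W,x)=0$, then $x_j=c+j$ for some $c$. The first $p-1$ patches are then pairwise independent, so each row of $W$ annihilates at most one of them. The last patch is nonzero. Hence $|\sigma|\ge2p-3\ge p+2$.

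The finitely many critical values of the functions $f_\sigma$ with $|\sigma|\le p+1$ therefore exceed some $\gamma>0$. Let $(p+2)\eta^2\le\gamma$ and $h^0<(p+2)\eta^2$. Then $|\sigma_t|\le p+1$ for all $t$. By Lemma 1, a bounded subsequence would produce a critical value below $\gamma$. So $\|x^t\|\to\infty$.

To obtain an initial point, take $x_j=(1+\varepsilon)^j/\varepsilon$. Then $Ax\to y$ as $\varepsilon\to0$, and the first $p-1$ patches are parallel. A unitary $W$ represents all patches exactly with at most $p+1$ nonzeros. Thus $h^0\le(p+1)\eta^2+o(1)$. ∎

*Proof of Proposition 2.* Fix $L\ge2$ with $\alpha(L-1)>1$, and let $n=5L-1$.

**Step 1: subspaces.** Divide the $n$ coordinates into pairs $X_1,\dots,X_L$, pairs $Y_1,\dots,Y_{L-1}$, and $L+1$ private coordinates. Consider vectors $a_0,\dots,a_L$ of the following form.

- The vector $a_0$ equals $(1,\zeta)$ on every $X_l$.
- For $l\ge1$, the vector $a_l$ equals $(v_l,u_l)$ on $X_l$, $(1,v_l)$ on $Y_l$, and $(u_l,1)$ on $Y_{l-1}$, whenever these pairs exist. Here $u_1=1$ and $v_L=0$.
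- Each $a_l$ is arbitrary on its own private coordinate and zero on all remaining coordinates.

The only inner products between distinct vectors that can be nonzero are
$$a_0^Ha_l=v_l+\bar\zeta u_l,\qquad a_l^Ha_{l+1}=u_{l+1}+\bar v_l\quad(l\ge1). \tag{15}$$
Let $U_l$ be the span of all vectors of the form $a_l$. It is defined by equations that either set a coordinate to zero or equate two coordinates.

**Step 2: patches.** Use $L+1$ disjoint groups of $n+1$ pixels. In group $l$, the first $n$ pixels form a base patch, and the last is a spare. Add one patch for each equation of $U_l$. For a zero coordinate, replace that pixel of the base patch by the spare. For two equal coordinates, exchange those two pixels.

Let $x^*=A^{-1}y$. For almost all data its entries are distinct and nonzero. The differences between the patches of group $l$ and its base patch $z_l$ then span $U_l^\perp$. So the vectors orthogonal to all these patches form $V_l=U_l\cap z_l^\perp$. The condition $a_l\in V_l$ only fixes the private coordinate of $a_l$.

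Let $w_0,\dots,w_L$ be the first columns of $W^H$. Let $\sigma$ omit exactly the coefficient of $w_l$ from each patch of group $l$, and write $\phi,f$ for $\phi_\sigma,f_\sigma$. For $x$ near $x^*$,
$$\mathrm{dist}(w_l,U_l)^2\lesssim\phi(W,x),\qquad \sum_l\mathrm{dist}(w_l,V_l)^2\asymp\phi(W,x^*)\lesssim f(W,x). \tag{16}$$

Let $a_l^*\in V_l$ have $\zeta=0$, $v=0$ and $u_2=\dots=u_L=0$. These vectors are orthogonal, and $a_l^*$ depends only on group $l$. For almost every $x^*$, a patch of group $l$ is thus not orthogonal to any other $a_{l'}^*$, and does not lie in their span.

Normalize the $a_l^*$ and complete them generically to the columns of a unitary matrix $(W^*)^H$. The coefficients $W^*P_jx^*$ then have pattern exactly $\sigma$. For small $\eta$, thresholding returns $\sigma$ throughout a neighborhood of $(W^*,x^*)$. The patches span $\mathbb C^n$, because $U_0\cap U_1=\{0\}$.

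**Step 3: local estimates.** Let $\zeta=\zeta(W)$ be the ratio of the second to the first entry of $w_0$ on $X_1$. We claim that, near $(W^*,x^*)$,
$$|\zeta|^{2L}\lesssim\phi,\qquad f\le c_*\big(|\zeta|^{2L}+\|\nabla f\|^2\big). \tag{17}$$
Define $u_1'=1$ and $v_L'=0$, and for $l<L$ put $v_l'=-\bar\zeta u_l'$ and $u_{l+1}'=-\overline{v_l'}$. Then $|u_L'|=|\zeta|^{L-1}$.

By (16), each $w_l$ is within $O(\sqrt\phi)$ of a multiple of some $a_l$, with multiplier bounded away from zero. Since the $w_l$ are orthogonal, the products (15) are $O(\sqrt\phi)$. Induction gives $(u,v)=(u',v')+O(\sqrt\phi)$. The product $a_0^Ha_L$ then proves the first claim.

The vectors of $V_l$ with parameters $(\zeta,u',v')$ are orthogonal, except for one product of modulus $|\zeta|^L$. Apply Gram–Schmidt to them, match phases, and complete the basis. By (16), this produces a unitary $W'$ with
$$\zeta(W')=\zeta,\qquad f(W',x^*)=O(|\zeta|^{2L}),\qquad \|(W',x^*)-(W,x)\|=O(\sqrt f).$$
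If $f\le16f(W',x^*)$, the second claim follows. Otherwise, write $f=\|\mathcal R\|^2$ with $\mathcal R$ the smooth residual map, and let $\Delta$ be the tangential part of $(W',x^*)-(W,x)$. Then
$$\langle\nabla f,\Delta\rangle=2\langle\mathcal R,\mathcal R(W',x^*)-\mathcal R\rangle+O(f^{3/2})\le-f.$$
Hence $f\lesssim\|\nabla f\|^2$, which completes the proof of (17).

For every small $\zeta_0\ne0$, the same construction gives $W^0$ near $W^*$ with $\zeta(W^0)=\zeta_0$ and $f(W^0,x^*)\le c_*|\zeta_0|^{2L}$, after enlarging $c_*$. Start a run from $W^0$, $x^*$ and the thresholded codes. Put $\epsilon_t=h^t-\eta^2|\sigma|$ and $\zeta_t=\zeta(W^t)$.

**Step 4: the run stays nearby.** Let $X^t$ be the matrix of patches of $x^t$. While the run is near $(W^*,x^*)$, the transform update is given by a polar decomposition $B^t(X^t)^H=W^{t+1}H$, with $H$ uniformly positive definite. It lowers $h$ by $\|(W^{t+1}-W^t)H^{1/2}\|^2\le\epsilon_t$. So the next pattern is again $\sigma$, and
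$$\|W^{t+1}-W^t\|\lesssim\sqrt{d_{t+1}}. \tag{18}$$
As in (8), $\epsilon_{t-1}^\theta\lesssim\delta_t$, so concavity gives $\delta_t\lesssim\epsilon_{t-1}^{1-\theta}-\epsilon_{t+1}^{1-\theta}$. The distance travelled is therefore $O(\epsilon_0^{1-\theta})$. By induction, for small $\zeta_0$ the run never leaves the neighborhood. Moreover $\epsilon_t\to0$, so $x^t\to x^*$. This limit is anchored because $A$ is injective.

**Step 5: the run is slow.** By Lemma 1 and (17), for some $c'\ge1$,
$$\epsilon_{t-1}\le c_*|\zeta_t|^{2L}+c'(\epsilon_{t-1}-\epsilon_{t+1}).$$
Suppose that $\zeta_{t-1}\ne0$ and $\epsilon_{t-1}\le2c_*|\zeta_{t-1}|^{2L}$. By (18), both $\zeta_t$ and $\zeta_{t+1}$ equal $\zeta_{t-1}(1+O(|\zeta_{t-1}|))$. Hence
$$\epsilon_{t+1}\le c_*\big(2-1/c'+O(|\zeta_{t-1}|)\big)|\zeta_{t+1}|^{2L}\le2c_*|\zeta_{t+1}|^{2L}.$$
Thus $\zeta_t\ne0$ and $\epsilon_t\le2c_*|\zeta_t|^{2L}$ for every even $t$.

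For such $t$, (18) and Cauchy–Schwarz give $|\zeta_{t+T}-\zeta_t|\lesssim\sqrt T|\zeta_t|^L$. So $|\zeta_i|\ge|\zeta_t|/2$ for at least $c|\zeta_t|^{2-2L}$ indices $i\ge t$. The tails of $\sum_i|\zeta_i|^{2L-2}$ are bounded away from zero, and this series diverges.

Finally, the image update can be written as
$$E(W^t,x^{t-1})=G(x^{t-1}-x^t)-\nu A^HA(x^t-x^*).$$
With (17) and $\phi=\langle E,x\rangle$, this gives $|\zeta_t|^{2L}\lesssim\|x^t-x^*\|+\|x^{t-1}-x^*\|$. Therefore $\sum_t\|x^t-x^*\|^{1-1/L}=\infty$. By Hölder's inequality, this sum is at most
$$\Big(\sum_tt^\alpha\|x^t-x^*\|\Big)^{1-1/L}\Big(\sum_tt^{-\alpha(L-1)}\Big)^{1/L}.$$
The second factor is finite, so the first is infinite. ∎

## References

[1] S. Ravishankar and Y. Bresler, "Data-driven learning of a union of sparsifying transforms model for blind compressed sensing," *IEEE Trans. Comput. Imaging*, 2016. arXiv:1511.01289.

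[2] S. Ravishankar and Y. Bresler, "Efficient blind compressed sensing using sparsifying transforms with convergence guarantees and application to magnetic resonance imaging," *SIAM J. Imaging Sci.*, 2015.

[3] B. Wen, S. Ravishankar, and Y. Bresler, "Structured overcomplete sparsifying transform learning with convergence guarantees and applications," *Int. J. Comput. Vis.*, 2015.

[4] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[5] C. Bao, H. Ji, and Z. Shen, "Convergence analysis for iterative data-driven tight frame construction scheme," *Appl. Comput. Harmon. Anal.*, 2015.

[6] S. Ravishankar, A. Ma, and D. Needell, "Analysis of fast structured dictionary learning," *Inf. Inference*, 2020.

[7] G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, "Simple alternating minimization provably solves complete dictionary learning," arXiv:2210.12816.

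[8] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

[9] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[10] G. C. Bento, B. S. Mordukhovich, T. S. Mota, and A. Soubeyran, "Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization," arXiv:2601.22850.

[11] C. Josz and X. Li, "Certifying the absence of spurious local minima at infinity," arXiv:2303.03536.

[12] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," arXiv:2303.03534.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, 2016.

[14] B. Teissier, "The hunting of invariants in the geometry of discriminants," in *Real and Complex Singularities (Oslo 1976)*, 1977.

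[15] K. Kurdyka and A. Parusiński, "$w_f$-stratification of subanalytic functions and the Łojasiewicz inequality," *C. R. Acad. Sci. Paris*, 1994.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[18] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, vol. 32, 1984.

[19] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, 2008.

[20] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *J. Fourier Anal. Appl.*, 2012.
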